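# Computing Optimistic Indices from Ordinary Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many ordinary Bellman backups, that is, products of the estimated transition matrix with a vector, are needed to compute the optimistic indices of a Markovian decision process (MDP) to accuracy $\epsilon$. For the Kullback–Leibler indices of MDP-UCB and MDP-DMED the answer is $(1+o(1))\ln^2(1/\epsilon)/(2\pi^2)$, with no dependence on the number of states. For the index of Optimistic Linear Programming (OLP), which was introduced as a cheaper substitute, it is $\Theta(\epsilon^{-2/3})$. Exchanging the arguments of the Kullback–Leibler divergence also forces polynomially many backups. The upper bounds are explicit and non-adaptive, and the lower bounds hold for adaptive randomized procedures. The separation has a counterpart in running time: on product state spaces the MDP-UCB index can be computed to any number of bits in polynomial time, while the OLP index is #P-hard.

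## 1 Introduction

The asymptotically optimal MDP-UCB algorithm of Burnetas and Katehakis (1997) maximizes an expected value over a Kullback–Leibler (KL) ball around each estimated transition vector. To avoid this non-linear problem, Tewari and Bartlett (2008) used an $L_1$ ball in their OLP algorithm, and accepted a weaker regret bound. Cowan, Katehakis and Pirutinsky (2019) reduced the MDP-UCB index to two scalar equations, and the related MDP-DMED index to one. OLP was the slowest method in their timings, which they attributed to the choice of solver.

Those scalar equations still contain a sum over all states, and the summand depends on a multiplier that differs from row to row of the transition matrix $P$. An ordinary backup $f\mapsto Pf$ applies one vector to every row, which is what lets it exploit convolution, Kronecker or low rank structure in $P$. This raises a question: *how many ordinary backups does an optimistic one cost, and is the linear programming index really the cheaper one?*

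We show that, by this measure, the asymptotically optimal index is far cheaper than its substitute. With $L=\ln(1/\epsilon)$, the counts are as follows.

| Index | Backups for accuracy $\epsilon$ |
|---|---|
| MDP-UCB and MDP-DMED | $L^2/(2\pi^2)+O(L\ln L)$ |
| OLP | $\Theta(\epsilon^{-2/3})$ |
| KL ball with the arguments exchanged | $\Omega(\epsilon^{-1/4})$ |

### 1.1 Related Work

Scalar dual forms of the KL indices appear in Nilim and El Ghaoui (2005), Filippi, Cappé and Garivier (2010), and Honda and Takemura (2010). Ho, Petrik and Wiesemann (2022) treat both orders of the KL divergence and the $L_1$ distance, each in time nearly linear in the number of states per row. These methods process one row at a time, so they neither use a fast product with $P$ nor separate the indices. Kumar et al. (2023) reduce the update for a norm ball to one backup and a penalty. That reduction requires the constraints $q_y\ge0$ to be inactive, which is not the case for OLP in general.

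The closest earlier result on recovering an index from fixed expectations is that of Honda and Takemura (2012). They bound the DMED index using $d$ moments, and prove convergence as $d\to\infty$ without a rate. We know of no earlier bounds on the number of backups needed for these indices.

Several tools are borrowed.

- Counting matrix-vector products follows Sun et al. (2019). The deterministic adversary argument is standard in information-based complexity (Traub et al., 1988).
- Nodes whose logarithms grow like $\sqrt j$ come from rational approximation, where Ganelius (1979) used them to sharpen the construction of Newman (1964).
- The exponent $2/3$ reflects the order $k^{-3/2}$ of the uniform widths of the Sobolev class $W_1^2$ (Gluskin, 1974; Höllig, 1979). Our OLP upper bound is that classical multiscale argument, using the polynomial vectors found in DeVore (2007).
- Section 4 uses an integral for expected logarithms studied by Merhav and Sason (2020), and the #P-hardness of Khintchine constants (Gopalan, Nisan and Roughgarden, 2015).

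### 1.2 Paper Structure

Section 2 defines the indices and the cost model. Section 3 gives the bounds, one index at a time. Section 4 compares running times on product state spaces, and Section 5 concludes. The theorems are proved in Appendix A, using lemmas collected in Appendix B.

## 2 Formulation

Let $S$ be a finite state space and $\Theta$ the set of strictly positive probability vectors on $S$. The estimated transition law is a matrix $P$ with $m$ rows, each in $\Theta$. The rows may represent the actions at the current state, as in MDP-UCB, or all state-action pairs, as in optimistic value iteration.

The estimated value vector $v$ is known, and is scaled to have span at most one. We write
$$V=\max_y v_y,\qquad w_y=V-v_y\in[0,1].$$
Functions of the vector $w$ are applied coordinatewise.

### 2.1 The Indices

Let $\mathbf I(p,q)=\sum_y p_y\ln(p_y/q_y)$. For a row $p$, a radius $\delta>0$ and a level $\rho$, the quantities required by MDP-UCB, MDP-DMED and OLP are, respectively,
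$$
\begin{aligned}
C(p,v,\delta)&=\sup\{q\cdot v:\ q\in\Theta,\ \mathbf I(p,q)\le\delta\},\\
D(p,v,\rho)&=\inf\{\mathbf I(p,q):\ q\in\Theta,\ q\cdot v\ge\rho\},\\
B(p,v,\delta)&=\sup\{q\cdot v:\ q\in\Theta,\ \|p-q\|_1\le\delta\}.
\end{aligned}
$$
For $s>0$ put
$$\Lambda_p(s)=\sum_y p_y\ln(s+w_y),\qquad H_p(s)=e^{\Lambda_p(s)-\delta}-s.$$
We use the following known dual forms, which are proved for completeness in Lemma 7:
$$V-C(p,v,\delta)=\sup_{s>0}H_p(s),\tag{1}$$
$$V-B(p,v,\delta)=\max_{0\le c\le1}\{p\cdot\min(w,c)-c\delta/2\}.\tag{2}$$

### 2.2 Backups

A *procedure* knows $S$, $m$, $v$, $\epsilon$ and a radius or level for each row. It learns about $P$ only through *backups*: it chooses $f\in\mathbb R^S$ and receives $Pf$ exactly. Its choices may be randomized and may depend measurably on earlier answers. For every $P$, it must return all $m$ indices to within $\epsilon$ with probability at least $2/3$.

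Since $D$ is unbounded, we measure its error in the units of $v$. An answer $\hat D$ is accepted if
$$D(p,v,\rho-\epsilon)\le\hat D\le D(p,v,\rho+\epsilon).$$

Let $N_C(\epsilon)$, $N_D(\epsilon)$ and $N_B(\epsilon)$ be the smallest numbers of backups that suffice for all $S$, $m$, $v$ and parameters. Throughout, $L=\ln(1/\epsilon)$ and $\epsilon$ is sufficiently small.

## 3 The Cost of Computation

### 3.1 MDP-UCB

One short list of vectors serves every row and every radius. Below, an *operation* is an arithmetic operation, a comparison, an exponential or a logarithm.

**Theorem 1.** *There are $k=L^2/(2\pi^2)+O(L\ln L)$ explicit functions $f_1,\dots,f_k$ on $[0,1]$, depending only on $\epsilon$, with the following property. For all $S$, $v$, $p\in\Theta$ and $\delta>0$, the value $C(p,v,\delta)$ can be computed to within $\epsilon$ from the numbers $p\cdot f_j(w)$, even if each is perturbed by up to $\epsilon^3$. This takes $O(L^3)$ operations, after preprocessing that depends only on $\epsilon$.*

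See Appendix A.1 for the proof.

If one backup costs $T$ operations, all $m$ indices therefore cost $O((T+|S|)L^2+mL^3)$. For example, suppose that $S$ is a cyclic group and each of $|A|$ actions adds a random increment whose law does not depend on the state. The fast Fourier transform then gives all the indices in
$$O\big(|S||A|\,L^2(\ln|S|+L)\big)$$
operations. Row by row methods use at least $|S|^2|A|$.

The count in Theorem 1 is optimal, including its leading constant.

**Theorem 2.** *Fix $\delta>0$. Even if every radius equals $\delta$, computing $C$ requires $L^2/(2\pi^2)-O(L\ln L)$ backups. Hence*
$$N_C(\epsilon)=\frac{L^2}{2\pi^2}+O(L\ln L).$$
*For deterministic procedures the lower bound already holds with $O(L^2)$ states and rows.*

See Appendix A.2 for the proof. The hard rows differ only in how they divide mass between the best state and the worst.

### 3.2 MDP-DMED

Although the MDP-DMED index needs only one scalar equation, it has the same cost.

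**Theorem 3.** *We have $N_D(\epsilon)=L^2/(2\pi^2)+O(L\ln L)$, and the backups of Theorem 1 attain this bound.*

See Appendix A.3 for the proof.

### 3.3 OLP

The summand in (1) is singular only at $s=w_y=0$, so it must be resolved on about $L$ scales around one point. The summand in (2) has a corner that can lie anywhere in $[0,1]$, and different rows place it differently.

**Theorem 4.** *We have $N_B(\epsilon)=\Theta(\epsilon^{-2/3})$. The upper bound is deterministic and non-adaptive. The lower bound holds even if every radius equals a fixed $\delta\in(0,2)$. Moreover, deterministic procedures need $\Omega(\epsilon^{-1/2})$ backups already with $O(\epsilon^{-1/2})$ states and rows.*

See Appendix A.4 for the proof. On the instances in the last statement, reading all of $P$ column by column is optimal up to a constant factor.

### 3.4 The Reversed Divergence

Smoothness of the ball does not by itself explain Theorem 1. Consider the following index, whose ball is common in robust control:
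$$\tilde C(p,v,\delta)=\sup\{q\cdot v:\ q\in\Theta,\ \mathbf I(q,p)\le\delta\}.$$

**Theorem 5.** *For each fixed $\delta>0$, computing $\tilde C$ requires $\Omega(\epsilon^{-1/4})$ backups.*

See Appendix A.5 for the proof.

## 4 Comparison on Product State Spaces

The separation persists when an algorithm sees a complete, but succinct, description of the row. A *product instance* consists of:

- the state space $S=\{0,1\}^d$;
- a law $p$ with independent coordinates, whose means are rationals in $(0,1)$;
- values $v_y=\sum_i b_iy_i$, with rational $b_i$ and $\sum_i|b_i|\le1$;
- a rational radius $\delta>0$.

The vector $q$ still ranges over all of $\Theta$, which has dimension $2^d-1$.

**Theorem 6.** *On product instances, $C(p,v,\delta)$ can be computed to within $\epsilon$ in time polynomial in the input length and $\ln(1/\epsilon)$. The same task for $B(p,v,\delta)$ is #P-hard under Turing reductions, even when $p$ is uniform and $\delta=1$.*

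See Appendix A.6 for the proof.

## 5 Conclusion and Future Work

Any structure that makes ordinary backups fast also makes the MDP-UCB index fast, and the worst-case overhead in backups is asymptotically $\ln^2(1/\epsilon)/(2\pi^2)$. No polylogarithmic overhead is possible for OLP or for the reversed divergence.

These conclusions concern high accuracy and structured or implicit transition laws. When $P$ is a dense table, all the indices considered here take nearly linear time in the size of the table. We have not optimized the lower order terms, which will matter in an implementation.

Two questions remain. The order for $\tilde C$ is not determined. Also, our randomized lower bounds and the $\epsilon^{-2/3}$ lower bound allow the number of rows to be very large, and it would be useful to know the exact joint dependence on $m$ and $\epsilon$.

## Appendix A. Proofs of the Theorems of Sections 3 and 4

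### A.1 Proof of Theorem 1

The idea is to recover the whole function $\Lambda_p$ from a few fixed expectations, and then to maximize in (1) without returning to $P$.

**Proof.** Take $\tau=\epsilon/62$, and let $f_j$ and $b_j$ be as in Lemma 10. Set
$$\hat\Lambda(s)=b_0(s)+\sum_{j=1}^k b_j(s)\,\big(p\cdot f_j(w)\big).$$
Averaging (5) under $p$ gives $|\hat\Lambda(s)-\Lambda_p(s)|\le\tau\Lambda_p'(s)$ for $s\ge2\tau$.

Since $\Lambda_p'(s)\ge1/(1+s)$, the coefficient bound in Lemma 10 shows that perturbations of size $\epsilon^3$ add at most $\tau\Lambda_p'(s)$ to this error. Lemma 11, applied with $2\tau$, now gives $C$ to within $62\tau=\epsilon$. It makes $O(L)$ evaluations of $\hat\Lambda$, each costing $O(L^2)$ operations. ∎

### A.2 Proof of Theorem 2

We build rows whose maximizers in (1) lie at prescribed points. We then show that every perturbation unseen by the backups changes $\Lambda_p$ appreciably at one of these points.

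**Proof.** Let $n$ be large, $a=\pi\sqrt2$ and $\omega=e^{-a\sqrt n}/n$. Take $S=\{0,\dots,n+1\}$ and $v=-w$, where
$$w_0=0,\qquad w_j=\omega e^{a\sqrt j}\quad(1\le j\le n),\qquad w_{n+1}=1.$$
Let $\mathcal T$ consist of the $2n$ points $w_i$ and $(1+n^{-3})w_i$, for $1\le i\le n$. All of them are at most $2/n$.

*The rows.* For $s\in\mathcal T$ and $0\le\xi\le e^\delta$, put $p_0=\xi s$ and $p_j=w_j/n^2$ for $1\le j\le n$. Give the remaining mass to state $n+1$. As $n\to\infty$, uniformly in $s$ and $\xi$,
$$\Lambda_p(s)=o(1),\qquad \Lambda_p'(s)=1+\xi+o(1).$$
Thus some $\xi\in(0,e^\delta)$ gives $\Lambda_p(s)+\ln\Lambda_p'(s)=\delta$. Call the resulting row $p^s$. By Lemma 7, $s$ maximizes $H_{p^s}$. Also $e^{\Lambda_{p^s}(s)}\ge1/2$.

*The perturbation.* Let $F\subset\mathbb R^S$ be a subspace of dimension at most $n-2$. Choose $\eta\ne0$ supported on $\{1,\dots,n\}$ and orthogonal to $F$ and to the constant vector. Scale it so that $\max_j|\eta_j|/w_j=1$. Put
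$$\Phi(s)=\sum_{j=1}^n\eta_j\ln(s+w_j),\qquad M=\max_{s\in\mathcal T}|\Phi(s)|.$$
By the mean value theorem there are $u_i\in[w_i,(1+n^{-3})w_i]$ with
$$w_i|\Phi'(u_i)|\le2n^3M.\tag{3}$$

The function $\Phi'(u)\prod_{l=1}^n(u+w_l)$ is a polynomial of degree less than $n$. Interpolating it at $u_1,\dots,u_n$ and evaluating at $-w_j$ gives
$$|\eta_j|\le\sum_{i=1}^n|\Phi'(u_i)|\,\frac{(u_i+w_i)(u_j+w_j)}{u_i+w_j}\prod_{l\ne i}\frac{u_i+w_l}{|u_i-u_l|}\prod_{l\ne j}\frac{w_j+u_l}{|w_j-w_l|}.$$
For $i\ne l$ we have $|w_i-w_l|\ge\max(w_i,w_l)/n$, and so $|u_i-u_l|\ge(1-n^{-2})|w_i-w_l|$. Replacing every $u$ by the corresponding $w$ in the fractions therefore costs only a bounded factor.

Since $\pi^2/a=a/2$, Lemma 9(i) gives
$$\prod_{l\ne i}\frac{w_i+w_l}{|w_i-w_l|}=O\big(\sqrt{w_i/\omega}\big).$$
Combining this with (3) and $\sqrt{w_iw_j}\le w_i+w_j$,
$$|\eta_j|\le O(1)\sum_i|\Phi'(u_i)|\frac{w_iw_j}{w_i+w_j}\frac{\sqrt{w_iw_j}}{\omega}\le O(n^4)\frac{w_jM}{\omega}.$$
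By the scaling of $\eta$, it follows that $M\ge c_0\,\omega n^{-4}$ for an absolute constant $c_0>0$.

*The gap.* Take $s\in\mathcal T$ attaining $M$, and choose the sign of $\eta$ so that $\Phi(s)=M$. Let $p=p^s$ and $p'=p+\eta/(2n^2)$, which lies in $\Theta$. By (1),
$$C(p,v,\delta)-C(p',v,\delta)\ge H_{p'}(s)-H_p(s)\ge\frac{e^{-\delta}M}{4n^2}\ge\frac{c_0e^{-\delta}}{4}\,n^{-7}e^{-\pi\sqrt{2n}}.$$
For $n=\lfloor(L-15\ln L)^2/(2\pi^2)\rfloor$ and small $\epsilon$, this exceeds $2\epsilon$. Lemma 8, with the list of $2n$ rows $p^s$, shows that $n-2$ backups do not suffice. ∎

### A.3 Proof of Theorem 3

The functions $C$ and $D$ are inverse to each other, which transfers both bounds.

**Proof.** The sets $\{q\in\Theta:\mathbf I(p,q)\le\delta\}$ are compact. Hence, for $\delta>0$,
$$D(p,v,\rho)\le\delta\iff C(p,v,\delta)\ge\rho.\tag{4}$$
Theorem 1 provides an $\epsilon$-accurate value $\hat C(\delta)$ for every $\delta$ from the same backups. By (4), $\hat D=\inf\{\delta>0:\hat C(\delta)\ge\rho\}$ is an accepted answer.

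Conversely, take a procedure for $D$. Repeat each row of $P$ once for each level $\rho=V-j\epsilon$, where $0\le j\le\lceil1/\epsilon\rceil+1$. A backup of the enlarged matrix costs one backup of $P$.

By (4), an accepted answer satisfies $\hat D\le\delta$ whenever $\rho\le C-\epsilon$, and does so only if $\rho\le C+\epsilon$. The largest level with $\hat D\le\delta$ is therefore within $2\epsilon$ of $C$. Thus $N_D(\epsilon)\ge N_C(2\epsilon)$, and Theorem 2 applies. ∎

### A.4 Proof of Theorem 4

For the upper bound we approximate $\min(w,c)$ by a short sum of products. For the lower bound we use a large atom to fix the maximizer in (2).

**Proof of the upper bound.** Let $g_{c,l}$ be the piecewise linear interpolant of $x\mapsto\min(x,c)$ at the multiples of $2^{-l}$ in $[0,1]$. Its error is at most $2^{-l}/4$.

Let $i_l(x)$ label the dyadic interval of length $2^{-l}$ containing $x$. Let $T_l$ be the piecewise linear function equal to zero at the endpoints of these intervals and to one at their midpoints. Then
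$$g_{c,l+1}(x)-g_{c,l}(x)=\beta_l(c)\,T_l(x)\,\mathbf 1\{i_l(x)=i_l(c)\},\qquad 0\le\beta_l(c)\le2^{-l}/4.$$

Fix an integer $r\ge1$. All the functions $g_{c,8r}$ lie in one space of dimension $2^{8r}+1$. For $l=8r+j$ with $0\le j<4r$, choose a prime
$$Q_j\in[2^{4r-j/4},\,2^{4r-j/4+1}].$$
Since $Q_j^4\ge2^{12r}$, we can assign distinct polynomials of degree at most three over $\mathbb F_{Q_j}$ to the intervals of level $l$. Let $z_{l,i}\in\mathbb R^{Q_j^2}$ be the indicator of the graph of the $i$th polynomial, divided by $\sqrt{Q_j}$. These are unit vectors whose pairwise inner products lie in $[0,3/Q_j]$.

Write $g_{c,12r}$ as $g_{c,8r}$ plus the differences above, and replace each indicator by $z_{l,i_l(x)}\cdot z_{l,i_l(c)}$. The result approximates $\min(x,c)$, uniformly in $x$ and $c$, with error at most
$$\frac{2^{-12r}}4+\frac34\sum_{j\ge0}2^{-8r-j}\,2^{-4r+j/4}\le3\cdot2^{-12r}.$$
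It is a linear combination, with coefficients depending on $c$, of
$$2^{8r}+1+\sum_jQ_j^2=O(2^{8r})$$
fixed functions of $x$. Back up these functions at $x=w$ and use (2). The least $r$ with $3\cdot2^{-12r}\le\epsilon$ gives $O(\epsilon^{-2/3})$ backups.

**Proof of the lower bounds.** Let $n=2k+1$, $S=\{0,\dots,n\}$, $w_j=j/n$ and $v=-w$. Put $\kappa=\min(\delta/2,1-\delta/2)$. Let $F$ be a subspace of dimension at most $k$.

For $h$ supported on $\{1,\dots,n-1\}$, define $\eta_j=n(2h_j-h_{j-1}-h_{j+1})$ for $j\in S$. Summation by parts gives
$$\sum_j\eta_j=0,\qquad \eta\cdot\min(w,w_i)=h_i\quad(1\le i\le n-1).$$
The vectors $h\in\mathbb R^{2k}$ with $\eta\perp F$ form a subspace of dimension at least $k$. Its orthogonal projection has trace at least $k$, so some diagonal entry, say the $i$th, is at least $1/2$. Let $h$ be the projection of the unit vector $e_i$. Then
$$h_i\ge1/2,\qquad\|h\|_2\le1,\qquad\|\eta\|_1\le4n^{3/2},\qquad\|\eta\|_\infty\le4n.$$

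For any $\nu\in\Theta$, let $p=(1-\kappa)e_i+\kappa\nu$. The concave objective in (2) has left slope at least $1-\kappa-\delta/2\ge0$ at $c=w_i$, and right slope at most $\kappa-\delta/2\le0$. So $w_i$ is a maximizer. Consequently, whenever $\lambda>0$ and $p'=p+\lambda\eta\in\Theta$,
$$B(p,v,\delta)-B(p',v,\delta)\ge\lambda h_i\ge\lambda/2.$$

First take $\nu$ to be the average of the uniform law and $|\eta|/\|\eta\|_1$, and take $\lambda=\kappa/(2\|\eta\|_1)$. The gap is at least $\kappa/(16n^{3/2})$, and Lemma 8(ii) gives the bound $\Omega(\epsilon^{-2/3})$.

Next take $\nu$ uniform and $\lambda=\kappa/(8n(n+1))$. Now $p$ belongs to a fixed list of $n-1$ rows, and the gap is at least $\kappa/(16n(n+1))$. Lemma 8(i) gives the last statement. ∎

### A.5 Proof of Theorem 5

We use rows with Gaussian tails, so that each exponential tilt singles out one state.

**Proof.** For $\theta>0$ let $Z_p=\sum_jp_je^{\theta v_j}$ and $q_j=p_je^{\theta v_j}/Z_p$. Jensen's inequality gives
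$$\tilde C(p,v,\delta)\le(\delta+\ln Z_p)/\theta.$$
Equality holds if $\mathbf I(q,p)=\theta\,q\cdot v-\ln Z_p$ equals $\delta$.

Let $U=\{n+1,\dots,2n\}$, $S=\{0\}\cup U$ and $v_j=j/(2n)$. For $i\in U$ and $0<\xi\le1$, put $p_j=\xi e^{-i^2-j^2}$ for $j\in U$, and give the remaining mass to state $0$. Take $\theta=4ni\le8n^2$, so that
$$p_je^{\theta v_j}=\xi e^{-(i-j)^2}\qquad(j\in U).$$
Since $\sum_{l\in\mathbb Z\setminus\{0\}}e^{-l^2}<4/5$, we have $1\le Z_p\le3$ and
$$2n^2\xi/3-\ln3\le\mathbf I(q,p)\le16n^2\xi.$$
For large $n$, some $\xi\in[\delta/(16n^2),1]$ therefore gives $\mathbf I(q,p)=\delta$. Call this row $p^i$.

Given $F$ of dimension at most $n-2$, choose $\eta\ne0$ supported on $U$ and orthogonal to $F$ and to the constant vector. Scale it so that $|\eta_j|\le e^{-j^2}$ for all $j$, with $\eta_i=-e^{-i^2}$ for some $i$.

Let $p=p^i$ and $p'=p+\xi e^{-i^2}\eta/2$, which lies in $\Theta$. Then $Z_{p'}\le Z_p-\xi/10$, so
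$$\tilde C(p,v,\delta)-\tilde C(p',v,\delta)\ge\frac{\xi}{30\,\theta}\ge\frac{\delta}{3840\,n^4}.$$
Lemma 8 completes the proof. ∎

### A.6 Proof of Theorem 6

Expectations of exponentials factor over the coordinates, and we express $\Lambda_p$ through a small number of them. The OLP index instead encodes a mean absolute value.

**Proof for $C$.** Let $\tau$ be a small constant multiple of $\epsilon$, and let $\ell=\ln(1/\tau)$. On $[2\tau,2/\tau]$ we have $\Lambda_p'\ge\tau/3$. By Lemma 11 it suffices to evaluate $\Lambda_p$ there to within $\tau^2/3$.

For $\tau\le x\le3/\tau$,
$$\ln x=\int_{\mathbb R}f(z)\,dz,\qquad f(z)=e^{-e^z}-e^{-xe^z}.$$
On the strip $|\operatorname{Im}z|\le\pi/3$,
$$|f(z)|\le|x-1|\,|e^z|\exp\big(-\min(1,x)|e^z|/2\big).$$
Hence the integral of $|f|$ along each horizontal line of the strip is at most $6/\tau$.

We use Theorem 5.1 of Trefethen and Weideman (2014). It states that if $f$ is analytic in $|\operatorname{Im}z|<a$, tends to zero uniformly there as $|z|\to\infty$, and has $\int|f|\le M$ along every horizontal line, then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$.

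With $h=1/\lceil\ell\rceil$ this error is $O(\tau^5)$. By the bound on $f$, discarding the nodes with $|z|>6\ell$ adds another $O(\tau^5)$. Putting $x=s+w_y$ and averaging under $p$,
$$\Lambda_p(s)=h\sum_{|jh|\le6\ell}\Big(e^{-\theta_j}-e^{-s\theta_j}\,\mathbb E_p\,e^{-\theta_jw_y}\Big)+O(\tau^5),\qquad\theta_j=e^{jh}.$$

There are $O(\ell^2)$ terms. Since $w_y=\sum_i(\max(b_i,0)-b_iy_i)$, each expectation is a product of $d$ explicit numbers in $[0,1]$. All terms can therefore be computed to the required accuracy in polynomial time.

**Proof for $B$.** Let $a_1,\dots,a_d$ be non-negative integers with sum $A>0$. Take $b_i=a_i/A$, $p$ uniform and $\delta=1$. Put $X=\sum_ia_i(2y_i-1)$, so that $w_y=1/2-X/(2A)$.

The median $c=1/2$ maximizes (2), which gives
$$B(p,v,1)=\frac34+\frac{\mathbb E|X|}{4A}.$$
As $\mathbb E|X|$ is a multiple of $2^{-d}$, it is determined by $d+O(\ln(2A))$ bits of $B$.

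By the symmetry of $X$, appending a coordinate of weight $|t|$ yields $\mathbb E|X-t|$ for any integer $t$. Finally,
$$\mathbb E|X-t-1|+\mathbb E|X-t+1|-2\,\mathbb E|X-t|=2\,\mathbb P(X=t).$$
Three evaluations of $B$ thus count the solutions of a subset sum instance, which is a #P-complete problem. ∎

## Appendix B. Duality and Approximation Lemmas

**Lemma 7.** *Equations (1) and (2) hold. The function $H_p$ is concave, and any $s$ with $\Lambda_p(s)+\ln\Lambda_p'(s)=\delta$ maximizes it.*

**Proof.** A weighted geometric mean of positive affine functions is concave, and the stated condition is $H_p'(s)=0$.

If $\mathbf I(p,q)\le\delta$, Jensen's inequality gives
$$\ln(s+q\cdot w)=\ln\sum_yp_y\frac{q_y(s+w_y)}{p_y}\ge\Lambda_p(s)-\delta,$$
so $q\cdot w\ge H_p(s)$. If $w=0$, both sides of (1) vanish. Otherwise consider $q_y=p_y/((s+w_y)\Lambda_p'(s))$, for which $\mathbf I(p,q)=\Lambda_p(s)+\ln\Lambda_p'(s)$. This tends to $\infty$ as $s\to0$ and to $0$ as $s\to\infty$. Where it equals $\delta$, we have $q\cdot w=H_p(s)$. This proves (1).

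If $\|p-q\|_1\le\delta$, then
$$q\cdot w\ge q\cdot\min(w,c)\ge p\cdot\min(w,c)-c\delta/2.$$
For equality, move mass $\delta/2$ to a state with $w_y=0$, taking it from the largest values of $w$ first and stopping early if none remains. Let $c$ be the largest value of $w$ on the support of the resulting $q$. Both inequalities are then equalities. This $q$ is a limit of feasible points of $\Theta$ along the segment from $p$, which proves (2). ∎

The next lemma applies to $C$, $B$ and $\tilde C$. Their divergences are jointly convex, so each index is concave in $p$ and hence continuous on $\Theta$.

**Lemma 8.** *Let $J:\Theta\to\mathbb R$ be continuous and let $k\le|S|-2$. Suppose that for every subspace $F\subset\mathbb R^S$ of dimension at most $k$ there are $p,p'\in\Theta$ with*
$$p'-p\perp F,\qquad|J(p)-J(p')|>2\epsilon.$$

*(i) If $p$ can always be taken from one list of $m$ rows, no deterministic procedure computes $J$ on all $m$-row matrices with $k$ backups.*

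*(ii) For all sufficiently large $m$, no randomized procedure computes $J$ on all $m$-row matrices with $k$ backups.*

**Proof.** (i) Run the procedure on the listed rows, and let $F$ be the span of its queries. Replacing the row $p$ by $p'$ changes no answer, and hence no output. The procedure errs on one of the two matrices.

(ii) Let $Z$ be the space of vectors with zero sum, and let $d=|S|-1-k$. A *slice* is a set $(q+E)\cap\Theta$, where $q\in\Theta$ and $E$ is a $d$-dimensional subspace of $Z$.

Fix $E$. Applying the hypothesis to its orthogonal complement in $Z$ gives $p,p'$ with $p'-p\in E$. Choose $r>0$ so that the balls of radius $3r$ about $p$ and $p'$, taken in the affine hull of $\Theta$, lie in $\Theta$, and so that any value of $J$ on one ball differs by more than $2\epsilon$ from any value on the other.

For all $E'$ in a neighborhood of $E$, the vector $p'-p$ is within $r$ of $E'$. If also $\|q-p\|_2<r$, then the slice $(q+E')\cap\Theta$ contains a $d$-dimensional ball of radius $r$ inside each of the two balls. The slice has diameter less than $2$. So every real number misses $J$ by more than $\epsilon$ on at least a fraction $(r/2)^d$ of that slice.

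By compactness, finitely many such neighborhoods cover all $d$-dimensional subspaces of $Z$. Let $U_1,\dots,U_R$ be the corresponding balls of radius $r$ about $p$, and let $\gamma>0$ be the least of the fractions. Call a slice *ambiguous* if every number misses $J$ by more than $\epsilon$ on at least a fraction $\gamma$ of it.

Draw the $m$ rows independently and uniformly from $\Theta$, and fix the procedure's random seed. We may assume that it makes exactly $k$ queries which, together with the constant vector, are linearly independent.

Conditionally on the answers, the rows are independent and uniform on slices with a common direction $E'$. This follows by induction on the queries. Each query is determined by the earlier answers, and conditioning a uniform law on a linear functional gives the uniform law on the section.

Fix $M$. With probability tending to one as $m\to\infty$, every $U_i$ contains at least $M$ rows. In that case at least $M$ rows have ambiguous slices, whichever $E'$ the procedure has produced. The number of such rows is determined by the answers, so the probability of success is at most $(1-\gamma)^M+o(1)$, uniformly over procedures and seeds. For large $M$ and $m$ this is below $2/3$, and so it is below $2/3$ on some matrix. ∎

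**Lemma 9.** *Let $\psi(z)=\ln\coth(|z|/2)$ and $a>0$. There is a constant $K=K(a)\ge0$ such that, for all $n\ge2$:*

*(i) $\displaystyle\sum_{j\le n,\ j\ne i}\psi(a\sqrt i-a\sqrt j)\le\frac{\pi^2\sqrt i}{a}+K$ for $1\le i\le n$;*

*(ii) $\displaystyle\sum_{j=1}^n\psi(z-a\sqrt j)\ge\frac{\pi^2z}{a^2}-K\ln n$ for $0\le z\le a\sqrt n-\ln n$.*

**Proof.** We have $\psi(z)=2\sum_{l\text{ odd}}e^{-l|z|}/l$, so $\int_{\mathbb R}\psi=\pi^2/2$. For $z\ge0$ put $\phi(x)=\psi(z-a\sqrt x)$. This function increases up to $x_0=z^2/a^2$ and decreases afterwards. Substituting $r=a\sqrt x$,
$$\int_0^\infty\phi(x)\,dx=\frac{\pi^2z}{a^2}+\frac2{a^2}\int_0^\infty r\,\psi(z+r)\,dr.$$
The last term is non-negative and bounded uniformly in $z$.

For (i), take $x_0=i$. Each $\phi(j)$ is at most the integral of $\phi$ over the adjacent unit interval on the side of $i$, and these intervals do not overlap.

For (ii), use the unit intervals on the side away from $x_0$. With $j_0=\lfloor x_0\rfloor$, this gives
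$$\sum_{j=1}^n\phi(j)\ge\int_0^\infty\phi-\int_{j_0}^{j_0+1}\phi-\int_n^\infty\phi.$$
On $[j_0,j_0+1]$ we have $|z-a\sqrt x|\ge a|x-x_0|/(2\sqrt n)$. Since $\psi(r)\le\ln(1+2/|r|)$, the middle integral is $O(\ln n)$. The last integral is at most
$$\frac2{a^2}\int_{\ln n}^\infty(a\sqrt n+r)\,\psi(r)\,dr=O(1).\qquad∎$$

**Lemma 10.** *Let $\tau$ be small and $\ell=\ln(1/\tau)$. There are $k=\ell^2/(2\pi^2)+O(\ell\ln\ell)$ functions $f_j$, and coefficients $b_j(s)$, such that*
$$\Big|\ln(s+x)-b_0(s)-\sum_{j=1}^kb_j(s)f_j(x)\Big|\le\frac{\tau}{s+x}\qquad(s\ge2\tau,\ 0\le x\le1).\tag{5}$$
*The coefficients satisfy $\sum_{j\ge1}|b_j(s)|\le\tau^{-1}\ell^{O(1)}/(1+s)$. After preprocessing that depends only on $\tau$, they can be evaluated in $O(k)$ operations.*

**Proof.** For $s\ge4$, expand $\ln(s+x)$ in powers of $x/s$ up to degree $J=\lceil\ell\rceil$. The remainder is at most $s^{-J-1}\le\tau/(s+x)$. This uses the functions $x,\dots,x^J$, with coefficients of total size $O(1/s)$.

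For $2\tau\le s<4$, write $s=\tau+t^2$ and $u=\tau+x$. Then
$$\ln(s+x)=\ln u+g(t),\qquad g(z)=\operatorname{Log}(1+z^2/u),$$
and $g$ is analytic in $\operatorname{Re}z>0$. We interpolate $g$ at nodes that do not depend on $x$.

*The nodes.* Take $a=\pi/\sqrt2$, the constant $K$ of Lemma 9, and $\kappa=2K+6$. Put
$$n=\Big\lceil\frac{(\ell/2+\kappa\ln\ell)^2}{a^2}\Big\rceil,\qquad t_j=\sqrt\tau\,\ell^{-\kappa/2}e^{a\sqrt j},\qquad G(z)=\prod_{j=1}^n\frac{z-t_j}{z+t_j}.$$
Then $n=\ell^2/(2\pi^2)+O(\ell\ln\ell)\le\ell^2$. For $\sqrt\tau\le t\le2$ we have $0\le\ln(t/t_0)\le a\sqrt n-\ln n$. Since $\pi^2/a^2=2$, Lemma 9(ii) gives
$$t^2|G(t)|\le n^Kt_0^2\le\tau\ell^{-6}.\tag{6}$$

*The interpolant.* Let $G_j$ be $G$ without its $j$th factor, and set
$$\hat g(t)=\sum_{j=1}^n\frac{4t^2}{(t+t_j)^2}\frac{G_j(t)}{G_j(t_j)}\,g(t_j).$$
Thus $\ln u+\hat g(t)$ is a linear combination of the $n+1$ functions $\ln(\tau+x)$ and $\ln(1+t_j^2/(\tau+x))$.

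By Lemma 9(i), each coefficient is $O(e^{2a\sqrt n})\le\tau^{-1}\ell^{O(1)}$. Once the $G_j(t_j)$ are stored, prefix and suffix products give all the coefficients in $O(n)$ operations.

*The error.* The interpolant is exact at the nodes. For other $t$, consider
$$z\mapsto\frac{g(z)}{G(z)}\cdot\frac{2t^2}{z(z^2-t^2)}.$$
Its residues in the right half-plane, at $t$ and at $t_1,\dots,t_n$, sum to $(g(t)-\hat g(t))/G(t)$. It is bounded near $0$, has only logarithmic singularities at $\pm i\sqrt u$, and is $O(|z|^{-3}\ln|z|)$ at infinity. We may therefore move the contour to the imaginary axis, where $|G|=1$.

Substituting $z=\pm i\sqrt{u\xi}$ and writing $\sigma=t^2/u$, we obtain
$$|g(t)-\hat g(t)|\le\frac{t^2|G(t)|}{\pi u}\int_0^\infty\frac{\big|\ln|1-\xi|\big|+\pi\mathbf 1\{\xi>1\}}{\xi(\xi+\sigma)}\,d\xi.$$
The ranges $(0,1/2)$, $(1/2,2)$ and $(2,\infty)$ contribute to the integral at most
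$$2\ln\Big(1+\frac1{2\sigma}\Big),\qquad O\Big(\frac1{1+\sigma}\Big),\qquad O\Big(\frac{\ln^2(2+\sigma)}{1+\sigma}\Big),$$
respectively. As $|\ln\sigma|\le\ell+\ln4$, the integral is $O(\ell^2/(1+\sigma))$.

Finally, $u(1+\sigma)=s+x$. By (6) the error is $O(\tau\ell^{-4})/(s+x)$, which proves (5) for small $\tau$. ∎

**Lemma 11.** *Let $\tau$ be small. Suppose that $|\hat\Lambda(s)-\Lambda_p(s)|\le\tau\Lambda_p'(s)$ on $[2\tau,2/\tau]$. Then $O(\ln(1/\tau))$ evaluations of $\hat H(s)=e^{\hat\Lambda(s)-\delta}-s$ give $C(p,v,\delta)$ to within $31\tau$. Rounding errors of size $O(\tau)$ in $\hat H$ change only the constant.*

**Proof.** We drop the subscript $p$. For $s\ge2\tau$ we have $\Lambda'(s+2\tau)\ge\Lambda'(s)/2$. Concavity of $\Lambda$ then gives
$$\Lambda(s-\tau)\le\hat\Lambda(s)\le\Lambda(s+2\tau).$$
Hence there is $s'\in[s-\tau,s+2\tau]$ with $\hat\Lambda(s)=\Lambda(s')$, and so $|\hat H(s)-H(s')|\le2\tau$. In particular, no evaluation exceeds $\sup H+2\tau$.

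Let $s^\circ$ maximize $H$ on $[2\tau,1/\tau]$. We claim that $H(s)\le H(s^\circ)+2\tau$ for all $s>0$. For $s<2\tau$ this holds because $H(s)+s$ is increasing. For $s>1/\tau$ it follows from
$$H(s)=e^{-\delta}\big(e^{\Lambda(s)}-s\big)-(1-e^{-\delta})s,\qquad p\cdot w-\frac1{2s}\le e^{\Lambda(s)}-s\le p\cdot w.$$

Start with $[b,c]=[2\tau,1/\tau]$. While $c-b>24\tau$, evaluate $\hat H$ at the trisection points $s_1<s_2$. If $\hat H(s_1)\ge\hat H(s_2)$, replace $c$ by $s_2+2\tau$. Otherwise replace $b$ by $s_1-2\tau$. Each step multiplies the length by at most $3/4$. At the end, evaluate $\hat H(c+\tau)$.

Suppose a step discards $s^\circ$ on the right. Then $s^\circ>s_2'$, $s_2'-s_1'\ge(c-b)/6$ and $H(s_2')-H(s_1')\le4\tau$. Concavity gives $H(s^\circ)\le H(s_2')+24\tau$. The left side is symmetric.

If $s^\circ$ is never discarded, the last evaluation has $0\le s'-s^\circ\le27\tau$, and so $H(s')\ge H(s^\circ)-27\tau$.

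In every case the largest value observed is within $31\tau$ of $\sup H$, and (1) gives $C$. With rounding, the same argument applies with $|\hat H(s)-H(s')|=O(\tau)$. ∎
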